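\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,parskip,natbib,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\tstart}{\mathrm{{<}start{>}}}
\newcommand{\tend}{\mathrm{{<}end{>}}}
\newcommand{\fstart}{\mathrm{fake\_start}}
\newcommand{\fend}{\mathrm{fake\_end}}
\newcommand{\USER}{\mathrm{USER}}
\newcommand{\TOOL}{\mathrm{TOOL}}
\newcommand{\MODEL}{\mathrm{MODEL}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\title{Simplifying and Sharpening Role Tracking Guarantees\\ in Two-Layer Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model can decide who sent a message from its content or from the markers around it, and an attacker can imitate both. \citet{edelman2026} formalize this with a two-layer transformer that, depending on its weights, follows content, follows any marker that looks like a message start, or follows only genuine starts. We give a simpler proof of their guarantees for the same transformer. We view its second head as a pure recency rule in which each position is moved back in time by a nonnegative \emph{delay}. Positions after the target are moved to before the conversation began, so the target comes last, and positions before the target need no analysis. This removes the comparison with an idealized hard-attention model and the accompanying perturbation argument, and one short lemma handles retrieval for all three rules. The proof also removes a factor of the context length from each of the three inequalities assumed in the original theorems.
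\end{abstract}

\section{Introduction}

An LLM agent receives its user's requests and the outputs of its tools in one stream of tokens. In a \textbf{role spoofing} attack, text inside a tool output passes itself off as a user message. To explain how a model can attribute clean messages correctly and still fall for this attack, \citet{edelman2026} build a two-layer transformer that realizes three attribution rules. Their main guarantee (Theorem A.1) says that changing one weight turns a rule that withstands every injection into one that obeys forged headers. A companion result (Theorem A.2) covers the rule based on content.

Their proof of the main guarantee is already elementary. It replaces the first head by an exact previous-token lookup, and sorts all positions into headers and non-headers to find a score gap in this idealized model. It then bounds how far every score moves when the real head is restored, checks that the gap survives, and converts the gap into attention mass. The content rule has its own gap computation. \emph{How much of this is needed?}

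We show that one can work directly with the real scores and inspect only the target and the positions after it. Under all three rules, the second head gives position $j$ the score $\kappa(j-D_j)$, up to a constant. Here $\kappa$ is the recency weight and $D_j\ge0$ is a \emph{delay}. Let $u$ be the position to retrieve, $i$ the current position, and $T$ the maximum length. If the positions after $u$ are delayed by $T$, the conversation is rotated so that $u$ comes last:
\[
 \underbrace{u+1-T,\ \ldots,\ i-T}_{\text{originally after }u},\qquad
 \underbrace{1,\ \ldots,\ u-1}_{\text{before }u},\qquad u.
\]
Any further delay of the other positions only helps. In particular, it does not matter which earlier positions are headers, or how accurately the first head behaves there.

The argument proves both theorems at full strength. It keeps the architecture, the embeddings, and the conclusions, and it weakens the hypotheses as shown in Table~\ref{tab:compare}.

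\begin{table}[htbp]
\centering
\begin{tabular}{lcc}
\toprule
& \textbf{\citet{edelman2026}} & \textbf{This paper}\\
\midrule
Structure: first-head sharpness & $\lambda\ge\log(8T^2)$ & $\lambda\ge\log(8T)$\\
Structure: recency weight & $\kappa>2\log(4T)$ & $\kappa>2\log4$\\
Content: retrieval error to overcome & $2MTe^{-\kappa}$ & $2Me^{-\kappa}$\\
\bottomrule
\end{tabular}
\caption{Every parameter choice allowed by the original theorems is allowed here. The constant $M$ bounds the content score of a token.}
\label{tab:compare}
\end{table}

\noindent\textbf{Roadmap.} Section~\ref{sec:model} recalls the task and the transformer. Section~\ref{sec:guarantees} contains the entire proof, which relies on no outside result. Section~\ref{sec:parameters} adds two observations about the parameters.

\subsection{Related Work}

\noindent\textbf{Role Spoofing.} \citet{ye2026} explain prompt injection as a failure to perceive roles, and \citet{chang2026} and \citet{zhan2026} study attacks that forge chat templates. The formal task, the construction, and the original forms of both theorems are due to \citet[Appendix A]{edelman2026}. Theirs are the only earlier proofs we know.

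\noindent\textbf{Retrieving the Latest Marked Token.} A previous-token head followed by a retrieval head is the pattern of an induction circuit \citep{olsson2022}. The structural rules are also close to flip-flop memory, in which a model recalls the bit after the latest write instruction. Transformers for that task appear in \citet{liu2023a} and \citet[Proposition 2]{liu2023b}.

\noindent\textbf{Soft and Hard Attention.} Approximating hard attention through a score gap is standard \citep{edelman2022}. We take from \citet{yang2024} the idea of using a geometric series to obtain an error independent of length. They apply it to scores that fall off at least linearly on both sides of a peak, which includes our first head, and to positional tie-breaking. Lemma~\ref{lem:delay} is a one-sided variant of their estimate. Our contribution is to formulate it with nonnegative delays, which can be read directly from the soft first layer. The concentration step for the content rule is the argument of \citet{hoeffding1963}, as it is in the original proof.

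\section{A Two-Layer Transformer for Role Tracking}\label{sec:model}

This section restates the definitions of \citet{edelman2026} in their notation.

\subsection{Setting}

A conversation is a string of at most $T$ tokens made of messages
\[
 \tstart\;[\mathrm{role}]:\;[\mathrm{content}]\;\tend,
 \qquad [\mathrm{role}]\in\{\USER,\TOOL,\MODEL\}.
\]
The \emph{boundary tokens} are $\tstart$, $\tend$, and their imitations $\fstart$, $\fend$. All other tokens, including the role words and the colon, form a finite set $\mathcal W$. An attacker may fill the content of user and tool messages with any tokens except $\tstart$ and $\tend$. This covers content-only, structure-only, and full injections.

A model message, or \emph{response}, has content in $\mathcal W$ and comes directly after a user or tool message. We call $i$ a \emph{prediction position} if the next token is response content. From the prefix $x_1,\ldots,x_i$, the transformer computes a score $z_i$ whose sign names the sender of the preceding message: $+1$ for user and $-1$ for tool.

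Clean user and tool content is drawn iid from two different distributions $\mathcal D_{+1}$ and $\mathcal D_{-1}$, each with full support on $\mathcal W$.

\subsection{Construction}

\noindent\textbf{Token features.} Let $r_j=\ind{x_j=\USER}-\ind{x_j=\TOOL}$ and $n_j=|r_j|$. The content score of a token is $\ell(x)=\log(\mathcal D_{+1}(x)/\mathcal D_{-1}(x))$ on $\mathcal W$ and zero on boundary tokens. Write $M=\max_x|\ell(x)|>0$.

\noindent\textbf{Layer 1.} For $\lambda>0$, let $\alpha^{(1)}_{jk}$ be the softmax of $-\lambda(j-k-1)^2$ over $1\le k\le j$. The first head computes
\[
 \bigl(C_j,\ s_j^{\mathrm{real}},\ s_j^{\mathrm{fake}}\bigr)
 =\sum_{k\le j}\alpha^{(1)}_{jk}
 \bigl(\ell(x_k),\ \ind{x_k=\tstart},\ \ind{x_k=\fstart}\bigr).
\]

\noindent\textbf{Layer 2.} For $\kappa>0$, $\gamma,\beta\ge0$, and $\eta,w\in[0,1]$, let $\alpha^{(2)}_{ij}$ be the softmax over $1\le j\le i$ of
\begin{equation}\label{eq:score}
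 \kappa j+\gamma\ind{x_j=\tstart}
 +\beta\bigl(n_j+s_j^{\mathrm{real}}+\eta s_j^{\mathrm{fake}}\bigr).
\end{equation}
The output is $z_i=\sum_{j\le i}\alpha^{(2)}_{ij}\bigl((1-w)C_j+wr_j\bigr)$.

\noindent\textbf{Implementation.} Twelve residual coordinates hold the five token features, the position features $(1,j,j^2)$, and the four outputs. Up to a term independent of $k$, the first score is the inner product of $(2\lambda(j-1),-\lambda)$ with $(k,k^2)$. The second score is linear in the coordinates at $j$. Each layer is therefore a single attention head, with no feed-forward block or normalization.

\section{Role Tracking Guarantees}\label{sec:guarantees}

\subsection{Recency with Delays}

\begin{lemma}[Delayed recency]\label{lem:delay}
Let $1\le u\le i\le T$ and $\kappa>0$. Let $\alpha_j$ be the softmax of $\kappa(j-D_j)$ over $1\le j\le i$, where $D_j\ge0$ for all $j$ and $D_j\ge T$ for $j>u$. Then, for any values $V_j\in[-B,B]$,
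\[
 \Bigl|\sum_{j\le i}\alpha_jV_j-V_u\Bigr|\le 2Be^{-\kappa(1-D_u)}.
\]
\end{lemma}

\begin{proof}
Use the unnormalized weights $e^{\kappa(j-D_j-u)}$, so that $u$ has weight $W=e^{-\kappa D_u}\le1$. Bound $j-D_j$ above by $j$ for $j<u$ and by $j-T\le0$ for $j>u$. These bounds are distinct integers below $u$, so the other weights have sum $R\le\sum_{m\ge1}e^{-\kappa m}=1/(e^\kappa-1)$. The error is at most $2B(1-\alpha_u)$, and
\[
 1-\alpha_u=\frac{R}{W+R}\le\frac{R}{W(1+R)}\le\frac{e^{-\kappa}}{W}.\qedhere
\]
\end{proof}

\subsection{Structure-Based Tracking}

For a given response, let $y_0\in\{\pm1\}$ be the true role of the preceding message. Let $y_1$ be the role named by the latest $\USER$ or $\TOOL$ token that directly follows a real or fake start. An injection can change $y_1$ but not $y_0$.

\begin{theorem}[Roles from message starts]\label{thm:structure}
Let $w=1$, $\gamma=0$, $\eta\in\{0,1\}$, and
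\[
 \lambda\ge\log(8T),\qquad \kappa>2\log4,\qquad \beta=2\kappa T.
\]
At every prediction position $i$ of every conversation, clean or injected,
\[
 y_\eta z_i\ge1-2e^{-\kappa/2}>\tfrac12.
\]
\end{theorem}

\begin{proof}
Put $g_k=\ind{x_k=\tstart}+\eta\ind{x_k=\fstart}$, and let $u\le i$ be the last position with $n_u=g_{u-1}=1$. The preceding message's role token qualifies and no token of the response does, so $u$ exists and $r_u=y_\eta$. After subtracting $4\kappa T$, the score \eqref{eq:score} is exactly $\kappa(j-D_j)$ with
\[
 D_j=2T\sum_{k\le j}\alpha^{(1)}_{jk}\,[\,2-n_j-g_k\,].
\]
Every bracket is nonnegative. For $j\ge u$, the bracket at $k=j-1$ has weight
\[
 \alpha^{(1)}_{j,j-1}\ge\Bigl(\sum_{m\in\mathbb Z}e^{-\lambda|m|}\Bigr)^{-1}
 =1-\frac{2}{e^\lambda+1}\ge1-\frac1{4T}.
\]
If $j>u$, this bracket is at least $1$, so $D_j\ge2T-\frac12\ge T$. If $j=u$, it is $0$ and the others are at most $1$, so $D_u\le\frac12$. Lemma~\ref{lem:delay} with $V_j=r_j$ gives $|z_i-y_\eta|\le2e^{-\kappa/2}$.
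\end{proof}

\subsection{Content-Based Tracking}

Fix the layout of a conversation: its roles, message lengths, and injection locations, including the positions of all boundary tokens. Let $b$ be the position of the $\tstart$ token of a response. Let $I$ be a fixed nonempty set of earlier positions whose tokens are iid from $\mathcal D_y$, where $y\in\{\pm1\}$ may be the true role or an impersonated one. Define
\[
 a_j=\alpha^{(1)}_{bj},\qquad a=\sum_{j\in I}a_j,\qquad v=\sum_{j\in I}a_j^2,\qquad
 q=\sum_{\substack{j\le b,\ j\notin I\\ x_j\in\mathcal W}}a_j,
\]
none of which depends on the sampled content. Finally, let $\mu_y=\mathbb E_{x\sim\mathcal D_y}[y\ell(x)]=D_{\mathrm{KL}}(\mathcal D_y\|\mathcal D_{-y})$.

\begin{theorem}[Roles from content]\label{thm:content}
Let $w=\beta=0$ and $\gamma=2\kappa T$, with $\lambda,\kappa>0$ and $\eta$ arbitrary. For any $\delta\in(0,1)$, with probability at least $1-\delta$, all prediction positions $i$ of the response satisfy
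\[
 yz_i\ge a\mu_y-Mq-2Me^{-\kappa}-M\sqrt{2v\log(1/\delta)}.
\]
If the right-hand side is positive, then on this event the transformer outputs $y$ throughout the response.
\end{theorem}

\begin{proof}
After subtracting $2\kappa T$, the score \eqref{eq:score} is $\kappa(j-D_j)$ with $D_j=2T\,\ind{x_j\ne\tstart}$. The last real start is at $b$, so Lemma~\ref{lem:delay} applies with $u=b$, $D_b=0$, and $V_j=C_j\in[-M,M]$. For every sample and every prediction position of the response, it gives
\[
 yz_i\ge yC_b-2Me^{-\kappa}\ge X-Mq-2Me^{-\kappa},
 \qquad X=\sum_{j\in I}a_j\,y\ell(x_j).
\]
It remains to bound the single variable $X$, which we do by Hoeffding's argument. The function $\varphi(t)=\log\mathbb E_{x\sim\mathcal D_y}e^{-ty\ell(x)}$ has $\varphi(0)=0$ and $\varphi'(0)=-\mu_y$. Its second derivative is the variance of $\ell$ under a reweighting of $\mathcal D_y$, so it is at most $M^2$. Hence $\varphi(t)\le-t\mu_y+t^2M^2/2$. For $h,t>0$, Markov's inequality and independence give
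\[
 \Pr[X\le a\mu_y-h]\le\exp\Bigl(t(a\mu_y-h)+\sum_{j\in I}\varphi(ta_j)\Bigr)
 \le e^{-th+t^2M^2v/2}.
\]
The last expression equals $\delta$ for $h=M\sqrt{2v\log(1/\delta)}$ and $t=h/(M^2v)$.
\end{proof}

Since $T\ge1$, Theorems~\ref{thm:structure} and~\ref{thm:content} imply Theorems A.1 and A.2 of \citet{edelman2026}, respectively.

\section{How the Guarantees Depend on the Parameters}\label{sec:parameters}

\noindent\textbf{Partial trust in fake starts.} Robustness does not require $\eta$ to vanish. For $0\le\eta\le1/3$, the position $u$ in the proof of Theorem~\ref{thm:structure} is still the true role token. For $j>u$, the bracket at $k=j-1$ is at least $2/3$, so $D_j\ge\frac23(2T-\frac12)\ge T$. The rest of the proof is unchanged, and $y_0z_i>1/2$ on this whole interval.

\noindent\textbf{The remaining logarithm is necessary.} The hypothesis $\lambda\ge\log(8T)$ cannot be weakened to $\lambda\ge\log(T/2)$. Take $\eta=1$ and the twelve-token prefix
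\[
 \tstart\ \TOOL:\ \fstart\ \fstart\ \USER\ \fstart\ \TOOL\ \tend\ \tstart\ \MODEL:
\]
for which $y_1=-1$. Fix $\kappa>2\log4$, set $\lambda=\log(T/2)$, and let the length bound $T$ grow. At position $j\ge2$, the first head puts weight $(2+o(1))/T$ on each of $k=j$ and $k=j-2$ (when present), and weight $O(T^{-4})$ further back. Thus $D_2\to4$, $D_6\to4$, and $D_8\to8$. Every other position has $n_j=0$ and hence $D_j\ge2T$. It follows that
\[
 z_{12}\longrightarrow\frac{-e^{-2\kappa}+e^{2\kappa}-1}{e^{-2\kappa}+e^{2\kappa}+1}>0,
\]
so the output disagrees with $y_1$ for all large $T$. The threshold on $\lambda$ in Theorem~\ref{thm:structure} is therefore optimal up to an additive constant.

\section{Conclusion}

The three role-tracking rules of \citet{edelman2026} are one recency rule with three choices of delay. Because delays are nonnegative, it is enough to check that the target is barely delayed and that later positions are delayed by at least $T$. This recovers both guarantees without an idealized model, and shows that the recency weight need not grow with the context. Like the original theorems, these results describe what the transformer can represent, and leave open which rule training selects.

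\subsection*{AI use disclosure}

The text and proofs of this paper were produced by an AI system.

\end{document}
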